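\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\gS}{\mathsf S}
\newcommand{\gR}{\mathsf R}
\newcommand{\gT}{\mathsf T}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Stabilizability, Finiteness and Solvability of Infinite Horizon Linear-Quadratic Problems with Switching Are PosSLP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the computational complexity of infinite horizon linear-quadratic (LQ, for short) problems with Markov switching, for rational data and with both the state and the regime observed. We show that a three-dimensional single-input switching system can evaluate any integer arithmetic circuit. As a consequence, it is PosSLP-hard to distinguish a system whose second moments can be made to decay at rate $1/2$ from one whose second moment, from a given initial pair, grows at rate at least $1/2$ under every control. We classify exact stabilizability by state dimension, number of regimes and presence of Brownian noise. It is decidable in polynomial time for scalar systems, for deterministic systems, and when the dimension and the number of regimes are both bounded. It is PosSLP-hard in every other case. Without any complexity assumption, there are stabilizable planar systems with bounded data all of whose stabilizing gains are doubly exponential in the number of regimes. For mean-square stable systems, deciding finiteness is PosSLP-hard when the weights are indefinite. Approximating the value within $1/5$ and deciding solvability are PosSLP-hard already for positive semi-definite weights.

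\medskip
\noindent{\bf Keywords:} Linear-quadratic problem, infinite horizon, Markov switching, stabilizability, finiteness, computational complexity.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 93E15, 68Q17.

\section{Introduction}

The stochastic LQ problem on an infinite horizon goes back to Wonham \cite{Wonham}. Ji--Chizeck \cite{JC} based its Markov switching version on mean-square stabilizability; see also \cite{CFT}. Stabilizability and the value were later expressed through linear matrix inequalities (LMIs, for short), an approach that also covers indefinite weights. We refer to El Ghaoui--Ait Rami \cite{EA}, Ait Rami--Zhou \cite{AZ}, Yao--Zhang--Zhou \cite{YZZ} and Li--Zhou--Ait Rami \cite{LZA}. For numerical work on the Riccati equations and on the best stabilizing rate, see Guo--Liang \cite{GL} and Jia--Ni--Wang \cite{JNW}.

Sun--Yong \cite{SY} proved that open-loop and closed-loop solvability coincide for stabilizable systems with constant coefficients. Mei--Wang--Wei--Yong \cite{MWWY} extended this to problems with switching, conditional mean-field terms and indefinite weights. They also constructed asymptotically optimal feedbacks by regularization when the problem is only finite. Regularization with random coefficients on a finite horizon is treated by Zhang--Yang--Meng \cite{ZYM}.

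We recall the homogeneous problem of \cite{MWWY}. Let $\alpha(\cdot)$ be a Markov chain with generator $(\lambda_{\iota\jmath})$ on a set $\cM$ of $m_0$ regimes. Let $W(\cdot)$ be an independent one-dimensional Brownian motion, and let $\E^\alpha_t$ denote conditional expectation given $\alpha(\cdot)$ up to time $t$. The state $X\in\R^n$ and the control $u\in\R^m$, adapted to $(W,\alpha)$, satisfy
\begin{equation}\label{state}
\begin{cases}
dX=\big(AX+\bar A\E^\alpha_tX+Bu+\bar B\E^\alpha_tu\big)dt+\big(CX+\bar C\E^\alpha_tX+Du+\bar D\E^\alpha_tu\big)dW,\\
X(0)=x,\qquad\alpha(0)=\iota,
\end{cases}
\end{equation}
where every matrix is a function of $\alpha(t)$. The cost functional is
\begin{equation}\label{cost}
J(\iota,x;u(\cdot))=\E\int_0^\infty\Big(f_{\alpha(t)}[X,u]+\bar f_{\alpha(t)}[\E^\alpha_tX,\E^\alpha_tu]\Big)dt.
\end{equation}
Here $f_\iota[x,u]=\langle Q(\iota)x,x\rangle+2\langle S(\iota)x,u\rangle+\langle R(\iota)u,u\rangle$, and $\bar f_\iota$ is a second quadratic form. A control is \emph{admissible} if $\E\int_0^\infty(|X|^2+|u|^2)dt<\infty$.

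\smallskip
\noindent{\bf Problem (MF-LQ)$^\infty$.} Given $(\iota,x)$, find the infimum $V(\iota,x)$ of \eqref{cost} over the admissible controls, and a control attaining it.
\smallskip

To apply \cite{MWWY}, one has to know whether the system is stabilizable, whether the problem is finite, and whether it is solvable. One also needs a stabilizer to start from. For deterministic systems, stabilizability is decided in polynomial time by linear algebra, and the LMI formulations suggest that little changes under switching. However, polynomial running times for semidefinite programming require a priori bounds on the size of a solution. We show that such bounds fail here, and that all three questions are at least as hard as PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. The results are as follows.

\begin{enumerate}
\item For $n=3$, $m=1$ and no Brownian noise, it is PosSLP-hard to approximate the best achievable mean-square growth exponent within $1/2$ (Theorem \ref{gap}). The coefficients come from a fixed finite list, so the input is just a labelled graph.
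\item Deciding stabilizability is PosSLP-hard for $n=2$, for $m_0=2$, and for one regime with one Brownian motion. This completes the classification by $n$, $m_0$ and the presence of noise (Theorem \ref{class}).
\item For each $m_0\ge5$ there is a stabilizable planar system, with data from a fixed finite list, all of whose stabilizers have an entry of modulus at least $2^{2^{m_0-4}}$ (Theorem \ref{size}).
\item For stable noise-free systems with $n=3$, deciding finiteness is PosSLP-hard. So are approximating the value and deciding solvability, even for positive semi-definite weights (Theorems \ref{fin} and \ref{sol}).
\end{enumerate}

The mechanism is that of the merely finite problems of \cite{MWWY}. A number is stored in the kernel of a rank-one value matrix, and a regime with a free control performs one step of Gaussian elimination on two such kernels. Several regimes may jump to the same regime, so intermediate results can be reused. The sign of the result decides whether a system zero is stable. Repeated square roots, like the one in \cite[Example 3.1]{MWWY}, then turn a tiny positive value into one of order one.

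The closest earlier results concern other problems. Tarasov--Vyalyi \cite{TV} reduced circuit comparison to general semidefinite feasibility. Semidefinite programs with only doubly exponential solutions go back to Khachiyan; see \cite{PT}. Those constructions use arbitrary LMIs, whereas the LMIs of control have a rigid form. The NP-hardness results surveyed in \cite{BT} rely on features such as constrained feedback, structured uncertainty or arbitrary switching. PosSLP-hardness is known for recursive Markov chains \cite{EY} and concurrent stochastic games \cite{AC}.

Several ingredients are borrowed. Amplifying a gap by square roots is an idea of Etessami--Yannakakis \cite{EY}. Simulating arithmetic at an infinitesimal scale is in the spirit of \cite{TV,ABKM}. Our elimination step is Anderson's shorted operator \cite{Anderson}, used to carry out von Staudt's projective arithmetic. The cost of an unstable zero is classical \cite{KS}.

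Section 2 contains the LMI criteria and the gates from which our systems are built. Sections 3, 4 and 5 treat stabilizability, finiteness and solvability. Section 6 records what remains open.

\section{Preliminaries}

Lower bounds for a subclass hold for the whole class. Therefore, except in Remark \ref{mf}, we assume the following.

\smallskip
\noindent{\bf (A1).} The barred terms in \eqref{state}--\eqref{cost} vanish. All other data are rational and are written in binary.
\smallskip

The system is \emph{noise-free} if $C=D=0$. We identify a symmetric matrix $H$ with the form $H[x]=\langle Hx,x\rangle$, and we order matrices as forms. For a linear functional $\ell$, the form $x\mapsto\ell(x)^2$ is written $\ell^2$. The coordinate functionals are $x_1,x_2,\dots$ and the standard basis is $e_1,e_2,\dots$.

\subsection{Matrix inequalities}

For $\Theta:\cM\to\R^{m\times n}$ and $u=\Theta(\alpha)X$, set
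\[
\beta(\Theta)=\sup_{\iota,x}\limsup_{t\to\infty}t^{-1}\log\E|X(t)|^2,\qquad\beta^*=\inf_\Theta\beta(\Theta).
\]
We call $\Theta$ a \emph{stabilizer} if $\beta(\Theta)<0$. The second moments solve a linear differential equation, so this is equivalent to square integrability of $X$ for every initial pair.

\smallskip
\noindent{\bf (A2).} The system has a stabilizer.\qquad {\bf (A2)$'$.} $\Theta=0$ is a stabilizer.

\begin{definition}
Let (A2) hold. The problem is \emph{finite} if $V(\iota,x)>-\infty$ for all $(\iota,x)$. It is \emph{open-loop solvable} if all these infima are attained. It is \emph{closed-loop solvable} if one stabilizer attains them all.
\end{definition}

For a family $H=(H_\iota)_{\iota\in\cM}$ of symmetric matrices, put
\[
\cL_\iota(H)[x,u]=2\langle H_\iota x,A(\iota)x+B(\iota)u\rangle+H_\iota[C(\iota)x+D(\iota)u]+\sum_\jmath\lambda_{\iota\jmath}H_\jmath[x],
\]
and $\cL^\Theta_\iota(H)[x]=\cL_\iota(H)[x,\Theta(\iota)x]$. For any control that is square integrable on bounded intervals, It\^o's formula gives
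\begin{equation}\label{ito}
\E H_{\alpha(t)}[X(t)]=H_\iota[x]+\E\int_0^t\cL_{\alpha(r)}(H)[X(r),u(r)]dr.
\end{equation}
We call $H$ an \emph{obstruction} if $H\ge0$, $H\ne0$ and $\cL(H)\ge0$. The next two propositions are standard in substance \cite{AZ,CFT,LZA}. We include the arguments because our problems are singular.

\begin{proposition}\label{obs}
{\rm(i)} $\Theta$ is a stabilizer if and only if $\cL^\Theta(\Pi)<0$ for some $\Pi>0$. In that case, $\cL^\Theta(H)\ge0$ implies $H\le0$.

{\rm(ii)} {\rm(A2)} holds if and only if there is no obstruction.
\end{proposition}

\begin{proof}
The first statement is the Lyapunov criterion; see \cite{CFT} or \cite[Proposition 2.2]{MWWY}. The second follows by letting $t\to\infty$ in \eqref{ito}. In particular, a stabilizable system has no obstruction.

Suppose there is no obstruction. Then the linear space of pairs $(H,\cL(H))$ meets the positive semi-definite cone only at $0$. By separation, its orthogonal complement contains a positive definite element. Thus $\cL^*(Y)<0$ for some $Y>0$, where $\cL^*$ is the adjoint of $\cL$. Write
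\[
Y_\iota=\begin{pmatrix}I\\ \Theta(\iota)\end{pmatrix}\Sigma_\iota\begin{pmatrix}I\\ \Theta(\iota)\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Xi_\iota\end{pmatrix},\qquad\Sigma_\iota>0,\quad\Xi_\iota>0.
\]
The last summand contributes $D\Xi D^\top\ge0$ to $\cL^*(Y)$. Hence $(\cL^\Theta)^*\Sigma\le-c\Sigma$ for some $c>0$. The operator $(\cL^\Theta)^*$ generates the order-preserving flow of the moments $\E[XX^\top\mathbf 1_{\{\alpha=\iota\}}]$. These moments therefore decay exponentially.
\end{proof}

\begin{proposition}\label{lmi}
Let {\rm(A2)} hold. The problem is finite if and only if
\begin{equation}\label{LMI}
f_\iota+\cL_\iota(P)\ge0,\qquad\iota\in\cM,
\end{equation}
has a solution. In that case \eqref{LMI} has a greatest solution $P^*$, and $V(\iota,x)=P^*_\iota[x]$.
\end{proposition}

\begin{proof}
For admissible controls, \eqref{ito} yields
\begin{equation}\label{square}
J(\iota,x;u(\cdot))=P_\iota[x]+\E\int_0^\infty\big(f_\alpha+\cL_\alpha(P)\big)[X,u]\,dt.
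\end{equation}
So $V(\iota,x)\ge P_\iota[x]$ for every solution $P$ of \eqref{LMI}.

Conversely, let the problem be finite. The function $V(\iota,\cdot)$ is the infimum of a quadratic form over the fibres of a linear map, so it satisfies the parallelogram law. By (A2) it is at most $c|x|^2$. Hence it is a quadratic form $P^*_\iota$. Now $J-V$ is a nonnegative quadratic form in $(x,u(\cdot))$. Superposing nearly optimal controls for $e_1,\dots,e_n$ therefore gives controls, linear in $x$, with $J\le V+\varepsilon|x|^2$. Use a constant control $u$ on $[0,t]$ and these controls afterwards, and let $\varepsilon\to0$. We obtain
\[
P^*_\iota[x]\le\E\int_0^tf_\alpha[X,u]\,dr+\E P^*_{\alpha(t)}[X(t)].
\]
Apply \eqref{ito}, divide by $t$ and let $t\to0$. This shows that $P^*$ solves \eqref{LMI}.
\end{proof}

\subsection{Straight-line programs}

A \emph{program} of length $s\ge1$ defines integers $v_0=1,v_1,\dots,v_s$, each the sum, difference or product of two earlier ones. Its output is $v=v_s$. By induction,
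\begin{equation}\label{M}
|v_i|\le M:=2^{2^s},\qquad0\le i\le s.
\end{equation}
PosSLP asks whether $v>0$. Replacing $v$ by $2v-1$, we always assume $v\ne0$. A decision problem, possibly with a promise on its inputs, is \emph{PosSLP-hard} if PosSLP reduces to it by a polynomial-time many-one reduction. Since $v$ can be negated, it does not matter which answer corresponds to $v>0$. An approximation task is called PosSLP-hard if it decides such a problem.

Allender--B\"urgisser--Kjeldgaard-Pedersen--Miltersen \cite{ABKM} proved that $\mathrm P^{\mathrm{PosSLP}}$ consists exactly of the problems decidable in polynomial time when exact rational arithmetic and comparisons have unit cost. This class contains the sum-of-square-roots problem. PosSLP is not known to belong to NP.

\subsection{Regimes as gates}

Consider a noise-free system with $S=0$ and $R=0$. We describe a regime by $B(\iota)$, its jump rates, and the matrix
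\[
F_\iota=A(\iota)+\tfrac12\lambda_{\iota\iota}I.
\]
The \emph{$\rho$-shift} of the system replaces every $A(\iota)$ by $A(\iota)+\rho I$. It adds $2\rho$ to $\beta^*$. Throughout, $|\rho|\le1/4$. For the shifted system, \eqref{LMI} with unknown $H$ reads
\begin{equation}\label{gate}
H_\iota B(\iota)=0,\qquad2\langle H_\iota x,(F_\iota+\rho I)x\rangle+K[x]\ge0\quad\forall x,
\end{equation}
where $K=Q(\iota)+\sum_{\jmath\ne\iota}\lambda_{\iota\jmath}H_\jmath$. The condition $\cL(H)\ge0$ is the case $Q=0$.

Let $F_\iota+\rho I$ be Hurwitz and let $K\ge0$ be given. By Proposition \ref{lmi} for a single regime, \eqref{gate} has a greatest solution $\cG_\iota(K)\ge0$. It is the value of the deterministic problem with running cost $K[x]$. The map $\cG_\iota$ is nondecreasing, and $\cG_\iota(tK)=t\cG_\iota(K)$ for $t\ge0$.

We use two kinds of regime, called \emph{gates}. In both, $n\in\{2,3\}$ and $m=1$.
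\begin{itemize}
\item The gate $\gS(b)$ has $F=-\frac12I$ and $B=b\in\R^n$.
\item The gate $\gR(y_1,y_2)$ is defined for independent functionals $y_1,y_2$, completed by some $y_3$ to a basis if $n=3$. In these coordinates, $\dot x=Fx+Bu$ is
\[
\dot y_1=y_2,\qquad\dot y_2=-y_1-2y_2+u,\qquad\dot y_3=-y_3.
\]
\end{itemize}
In both cases $F+\rho I$ is Hurwitz.

\begin{lemma}\label{gates}
{\rm(i)} For $\gS(b)$, one has $\cG(K)[x]=(1-2\rho)^{-1}\min_{t\in\R}K[x+tb]$. In particular, if $\ell(b)=1$ and $\kappa,\kappa'>0$, then
\begin{equation}\label{elim}
\cG(\kappa\ell^2+\kappa'\ell'^2)=\kappa''\big(\ell'-\ell'(b)\ell\big)^2,\qquad\frac1{\kappa''}=(1-2\rho)\Big(\frac1{\kappa'}+\frac{\ell'(b)^2}{\kappa}\Big).
\end{equation}

{\rm(ii)} For $\gR(y_1,y_2)$, $\kappa,q\ge0$ and $w\in\R$,
\begin{equation}\label{root}
\cG\big(\kappa(y_2-wy_1)^2+qy_1^2\big)=\Big(\kappa(w+\rho)+\sqrt{\kappa^2(w+\rho)^2+\kappa q}\Big)y_1^2.
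\end{equation}
\end{lemma}

\begin{proof}
(i) Condition \eqref{gate} says that $Hb=0$ and $(1-2\rho)H\le K$. Hence $(1-2\rho)H[x]\le K[x+tb]$ for every $t$, and the stated form satisfies both conditions. To get \eqref{elim}, put $\sigma=\ell(x)+t$ and $\ell''=\ell'-\ell'(b)\ell$, and minimize $\kappa\sigma^2+\kappa'(\ell''(x)+\ell'(b)\sigma)^2$ over $\sigma$.

(ii) The coordinate $y_3$ is decoupled, stable and free of cost, so the value does not depend on it. Since $HB=0$, it does not depend on $y_2$ either. Thus $H=hy_1^2$. With $z=y_2-wy_1$, condition \eqref{gate} becomes
\[
\big(2h(w+\rho)+q\big)y_1^2+2hy_1z+\kappa z^2\ge0.
\]
This is equivalent to $h^2\le\kappa(2h(w+\rho)+q)$. The largest such $h$ is the one in \eqref{root}.
\end{proof}

For independent functionals $\ell',\ell$, write $\gT(\ell'\to\ell)$ for the gate $\gR(\ell,\ell'+\frac12\ell)$. By \eqref{root} it acts as
\begin{equation}\label{transfer}
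\cG(\kappa\ell'^2)=(1+2\rho)\kappa\ell^2.
\end{equation}

A \emph{network} consists of a regime $0$ and gates $1,\dots,g$. Each gate jumps to at least one regime, and only to regimes of lower index. The \emph{nominal forms} of the network are
\[
G_0=x_1^2,\qquad G_\iota=\cG_\iota\Big(\sum_{\jmath<\iota}\lambda_{\iota\jmath}G_\jmath\Big),\quad1\le\iota\le g.
\]
We require that $G_g=\omega x_1^2$ for a number $\omega=\omega(\rho)$, the \emph{output}. If $n=3$, we also require that gate $g$ is $\gS(e_3)$. Regime $0$ can be completed in two ways.

\begin{lemma}\label{net}
{\rm(i) (Open network.)} Let $\rho=0$. Make regime $0$ absorbing, with $A(0)=-\frac12I$, $B(0)=0$ and $Q(0)=x_1^2$, and let all other weights vanish. Then {\rm(A2)$'$} holds and $V(\iota,x)=G_\iota[x]$.

{\rm(ii) (Closed network.)} Let regime $0$ be the gate $\gS(e_2)$, jumping to $g$ at rate $\mu$. The $\rho$-shift of this system is stabilizable if $\mu\omega<1-2\rho$. Otherwise $G$ is an obstruction for it.
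\end{lemma}

\begin{proof}
(i) With $u=0$, the equation for the second moments is block triangular. Its diagonal blocks are $\Sigma\mapsto F_\iota\Sigma+\Sigma F_\iota^\top$, which are Hurwitz. This gives (A2)$'$. The family $G$ solves \eqref{LMI}. Any solution $P$ has $P_0\le x_1^2$, and then $P_\iota\le G_\iota$ by induction on $\iota$. Proposition \ref{lmi} applies.

(ii) If $\mu\omega\ge1-2\rho$, then $G$ satisfies \eqref{gate} in regime $0$ as well, so it is an obstruction.

Conversely, let $H$ be an obstruction. Then $H_0e_2=0$ and $0\le(1-2\rho)H_0\le\mu H_g$. If $n=3$, then $H_ge_3=0$, and hence $H_0e_3=0$. In both cases $H_0=tx_1^2$ with $t\ge0$. By induction, $H_\iota\le tG_\iota$ for all $\iota$. Since $H\ne0$, we have $t>0$. Finally $(1-2\rho)t\le\mu t\omega$, so $\mu\omega\ge1-2\rho$. Now use Proposition \ref{obs}.
\end{proof}

\section{Stabilizability}

\subsection{Hardness with a fixed gap}

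Our main theorem shows that the difficulty persists when $\beta^*$ is bounded away from zero.

\begin{theorem}\label{gap}
There are a finite list of rational pairs $(A,B)$ and a polynomial-time algorithm with the following property. From a program with output $v\ne0$, the algorithm builds a noise-free system with $n=3$ and $m=1$. Its pairs $(A(\iota),B(\iota))$ belong to the list, its chain is irreducible with nonzero jump rates in $\{1,4,5\}$, and:

{\rm(i)} if $v<0$, then $\beta^*<-1/2$;

{\rm(ii)} if $v>0$, then there is $c>0$ such that $\E|X(t)|^2\ge ce^{t/2}$, $t\ge0$, for the initial pair $(0,e_1)$ and every control that is square integrable on bounded intervals. In particular, $\beta^*\ge1/2$.

Consequently, deciding {\rm(A2)} and approximating $\beta^*$ within $1/2$ are PosSLP-hard on this class.
\end{theorem}

\begin{proof}
We build a network that does not depend on $\rho$. Jump rates equal $1$ unless stated otherwise. We say that a regime \emph{carries} $\ell$ with \emph{weight} $\kappa$ if its nominal form is $\kappa\ell^2$ with $\kappa>0$. An integer $w$ is represented by a regime that carries $x_2-wx_1$.

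\emph{Step 1: constants.} For each of the five functionals
\[
\ell=x_2-x_1,\quad x_2-x_3,\quad x_1-x_3,\quad x_3,\quad x_2,
\]
add a gate $\gT(x_1\to\ell)$ jumping to regime $0$. By \eqref{transfer} it carries $\ell$ with weight at least $1/2$. The first of these gates represents $v_0=1$.

\emph{Step 2: arithmetic.} Suppose a gate $\gS(b)$ jumps to two regimes that carry $\ell$ and $\ell'$, with $\ell(b)=1$. By \eqref{elim} it carries $\ell'-\ell'(b)\ell$. Let $w$ and $w'$ be represented. We have the following moves.
\[
\begin{array}{c|c|c|c|c}
&\ell&\ell'&b&\ell'-\ell'(b)\ell\\ \hline
\text{(a)}&x_2-x_3&x_2-wx_1&e_2&x_3-wx_1\\
\text{(b)}&x_1-x_3&x_2-w'x_1&e_1&x_2-w'x_3\\
\text{(c)}&x_3-wx_1&x_2-w'x_3&e_3&x_2-w'wx_1\\
\text{(d)}&x_3-wx_1&x_2-w'x_1&e_3\mp e_2&x_2\pm x_3-(w'\pm w)x_1\\
\text{(e)}&x_3&x_2\pm x_3-(w'\pm w)x_1&e_3&x_2-(w'\pm w)x_1
\end{array}
\]
Moves (a), (b), (c) represent $w'w$. Moves (a), (d), (e) represent $w'\pm w$. After $3s$ moves, some regime carries $x_2-vx_1$. Let $\kappa$ be its weight.

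In every move $|\ell'(b)|\le M$, by \eqref{M}. So each move multiplies the largest reciprocal weight by at most $\frac32(1+M^2)\le M^3$. With $k=2s+4$, we get
\[
\kappa\ge M^{-(9s+1)}\ge2^{-2^k}.
\]

\emph{Step 3: the sign.} Add a gate $\gR(x_1,x_2)$ jumping to that regime. By \eqref{root} with $q=0$, its nominal form is $h_0x_1^2$, where $h_0=2\kappa\max\{v+\rho,0\}$. Thus $h_0=0$ if $v\le-1$, and $h_0\ge2^{-2^k}$ if $v\ge1$.

\emph{Step 4: amplification.} For $j=1,\dots,k$, add a gate $\gR(y_1,y_2)$, where $(y_1,y_2)=(x_2,x_1)$ for odd $j$ and $(y_1,y_2)=(x_1,x_2)$ for even $j$. It jumps at rate $1$ to the gate added just before it. It also jumps at rate $4$ to regime $0$ if $y_1=x_1$, and to the last gate of Step 1 if $y_1=x_2$.

Inductively, its input is $K=h_{j-1}y_2^2+qy_1^2$ with $q\ge2$. By \eqref{root}, its nominal form is $h_jy_1^2$, where
\[
h_j=\rho h_{j-1}+\sqrt{\rho^2h_{j-1}^2+qh_{j-1}}.
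\]
If $h_{j-1}=0$, then $h_j=0$. If $h_{j-1}\le1$, then $h_j\ge(\sqrt2-\frac14)\sqrt{h_{j-1}}\ge\sqrt{h_{j-1}}$. Since $\cG$ is nondecreasing, $h_j\ge\min\{1,\sqrt{h_{j-1}}\}$ in all cases. Therefore
\begin{equation}\label{dich}
h_k=0\quad\text{if }v<0,\qquad h_k\ge\tfrac12\quad\text{if }v>0.
\end{equation}
Finish with a gate $\gS(e_3)$ jumping to the last of these gates. Since $k$ is even, the output is $\omega=h_k/(1-2\rho)$.

\emph{Step 5: closing the loop.} Close the network with $\mu=5$, and delete the regimes that cannot be reached from $0$. The nominal forms are unchanged and the chain is irreducible. There are $O(s)$ regimes. Only finitely many gates and total jump rates occur, and hence only finitely many pairs $(A,B)$.

If $v<0$, then $\omega=0$. By Lemma \ref{net}(ii) the $\frac14$-shift is stabilizable, which proves (i).

If $v>0$, take $\rho=-\frac14$. Then $\mu\omega\ge\frac53>1-2\rho$, so $G$ is an obstruction for this shift. For the unshifted system this means
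\begin{equation}\label{grow}
\cL_\iota(G)[x,u]\ge\tfrac12G_\iota[x]\qquad\forall\iota,x,u.
\end{equation}
By \eqref{ito}, $\E G_{\alpha(t)}[X(t)]\ge e^{t/2}G_0[e_1]=e^{t/2}$. This proves (ii).
\end{proof}

\subsection{Classification}

For the exact decision problem we can locate the boundary of hardness.

\begin{theorem}\label{class}
Fix $\bar n,\bar m_0\in\{1,2,\dots,\infty\}$. Consider either all systems, or all noise-free systems, with $n\le\bar n$ and $m_0\le\bar m_0$. Then {\rm(A2)} can be decided in polynomial time in each of the following cases:

{\rm(i)} $\bar n=1$;

{\rm(ii)} $\bar m_0=1$ and the systems are noise-free;

{\rm(iii)} $\bar n$ and $\bar m_0$ are both finite.

\noindent In every other case, deciding {\rm(A2)} is PosSLP-hard.
\end{theorem}

The plane has no room for the eliminations used above, so we compute with the weights instead. A \emph{mean circuit} is a sequence of nodes with values $p_0=1,p_1,\dots,p_g$. Each $p_a$, $a\ge1$, is an earlier value multiplied by $\frac12$, $1$ or $2$, or the arithmetic mean of two earlier values, or their harmonic mean.

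\begin{lemma}\label{means}
From a program with output $v\ne0$ one can build, in polynomial time, a mean circuit for which $p_g-1$ has the sign of $v$.
\end{lemma}

\begin{proof}
Together with each node we construct a twin with the reciprocal value. This is done by exchanging the two means and the factors $2$ and $\frac12$. Use the coordinate $y=(p-1)/(p+1)$. Passing to the twin is $y\mapsto-y$, the node $p_0$ is $y=0$, and the arithmetic mean is
\[
y\oplus z=\frac{y+z-2yz}{2-y-z}.
\]
In particular, $y\oplus(-y)=y^2$. Starting from $p=2$ and squaring $k$ times, we obtain a node $\varepsilon_0=3^{-2^k}$.

Define
\[
y\otimes z=(y\oplus z)^2\oplus\big(-(y\oplus(-z))^2\big),\qquad\Gamma(y,z,y',z')=(y\otimes z)\oplus(y'\otimes z').
\]
The function $\Gamma$ takes a bounded number of nodes and is analytic near $0$. Since $y\oplus z=\frac12(y+z)$ up to second-order terms, there is an absolute constant $c_0\ge1$ such that
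\begin{equation}\label{Gamma}
\big|\Gamma(y,z,y',z')-\tfrac14(yz+y'z')\big|\le c_0r^3\quad\text{if }r:=\max\{|y|,|z|,|y'|,|z'|\}\le1/c_0.
\end{equation}

Put $\varepsilon_{j+1}=\varepsilon_j^2/4$ and $\zeta=32c_0M^3\varepsilon_0$. Choose $k=2s+O(1)$ so that $(7M)^s\zeta\le\frac12$. For $j=0,\dots,s$ we construct nodes $y_{j,i}$, $0\le i\le j$, with
\[
|y_{j,i}/\varepsilon_j-v_i|\le\eta_j:=(7M)^j\zeta.
\]
Start with $y_{0,0}=\varepsilon_0$. Each $v_i$ with $i\le j+1$ has the form $ab+a'b'$, where $a,b,a',b'\in\{0,\pEach $v_i$ with $i\le j+1$ is thus a sum of two products of members of $\{0,\pm v_0,\dots,\pm v_j\}$, as prescribed by the program. Let $y_{j+1,i}$ be $\Gamma$ applied to the four corresponding nodes of stage $j$. Their moduli are at most $2M\varepsilon_j\le1/c_0$. By \eqref{Gamma}, the new error is at most
\[
6M\eta_j+32c_0M^3\varepsilon_j\le\eta_{j+1}.
\]
Since $|v|\ge1$ and $\eta_s\le\frac12$, the node $y_{s,s}$ has the sign of $v$. Take a copy of it as the last node. The circuit has $O(s^2)$ nodes.
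\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
\emph{The polynomial cases.} For $n=1$, let
\[
\varphi_\iota=\inf_u\big\{2(A(\iota)+B(\iota)u)+(C(\iota)+D(\iota)u)^2\big\}\in\mathbb Q\cup\{-\infty\}.
\]
After normalization, an obstruction is a vector $h\ge0$ with $\sum_\iota h_\iota=1$ that satisfies two conditions: $h_\iota=0$ if $\varphi_\iota=-\infty$, and $\varphi_\iota h_\iota+\sum_\jmath\lambda_{\iota\jmath}h_\jmath\ge0$ otherwise. This is a linear program.

In case (ii), compute the map induced by $A$ on the quotient by the controllable subspace. Then apply the Hurwitz determinant test to its characteristic polynomial.

In case (iii), only the column space of $\binom{B(\iota)}{D(\iota)}$ matters, so we may assume $m\le2n$. The existence of an obstruction is then one of finitely many first-order formulas in the data. By Tarski's theorem each is equivalent to a fixed quantifier-free formula.

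Every remaining class contains one of the three classes treated next. Fix the circuit of Lemma \ref{means}.

\smallskip
\emph{Noise-free systems with $n=2$.} Take $\rho=0$. We represent node $a$ by a regime with nominal form $p_ax_1^2$, and node $0$ by regime $0$. Multiples and arithmetic means are produced by $\gS(e_2)$ with the evident jump rates.

For the harmonic mean of $p_b$ and $p_c$, use $\gT(x_1\to x_2)$ and $\gT(x_1\to x_1+x_2)$ to obtain the forms $p_bx_2^2$ and $p_c(x_1+x_2)^2$. Then add a gate $\gS(e_2)$ jumping to each of them at rate $2$. By \eqref{elim}, its nominal form is $2p_bp_c(p_b+p_c)^{-1}x_1^2$.

Close the network with $\mu=1$. By Lemma \ref{net}(ii), it is stabilizable if and only if $p_g<1$.

\smallskip
\emph{One regime and one Brownian motion.} The rates of the planar system just built are multiples of $\frac14$. Replace each transition by parallel edges of rate $\frac14$, and order the edges. Introduce a state $X_\jmath\in\R^2$ and a control $u_\jmath$ for each regime $\jmath$, and a state $Y_e\in\R^2$ for each edge $e:\iota\to\jmath$. Consider
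\[
dX_\jmath=\big(F_\jmath X_\jmath+B(\jmath)u_\jmath\big)dt+\sum_{e\to\jmath}Y_e\,dW,\qquad
dY_e=-\Big(\tfrac12Y_e+\sum_{e'\to\jmath,\ e'<e}Y_{e'}\Big)dt+\tfrac12X_\iota\,dW.
\]
Let $\widehat\cL$ be the operator $\cL$ of this system. To a family $H$ associate the form
\[
\widehat H=\sum_\jmath H_\jmath[X_\jmath]+\sum_\jmath\sum_{e\to\jmath}H_\jmath[Y_e].
\]
The drifts of the $Y_e$ contribute $-\sum_\jmath H_\jmath[\sum_{e\to\jmath}Y_e]$ to $\widehat\cL(\widehat H)$. This cancels the contribution of the noise in the $X_\jmath$. The noise in the $Y_e$ reproduces the jump terms. Hence
\[
\widehat\cL(\widehat H)=\sum_\iota\cL_\iota(H)[X_\iota,u_\iota].
\]
So an obstruction for the planar system gives one for the new system.

Conversely, let $\Theta$ and $\Pi$ be as in Proposition \ref{obs}(i) for the planar system. The drift matrix of $Y$ is triangular with diagonal $-\frac12$. So there is a positive definite form $\Pi'$ in $Y$ with $\widehat\cL(\Pi')\le-|Y|^2+c|X|^2$. Under the feedback $u_\iota=\Theta(\iota)X_\iota$, the form $\widehat\cL(\widehat\Pi+\varepsilon\Pi')$ is negative definite for small $\varepsilon>0$. Thus the new system is stabilizable if and only if $p_g<1$.

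\smallskip
\emph{Noise-free systems with $m_0=2$.} Insert copy nodes so that all the inputs of the arithmetic mean nodes are distinct. Regard node $0$ as a copy of node $g$. For a positive vector $h\in\R^{g+1}$, let $T_a(h)$ be the result of applying the operation of node $a$ to the entries of $h$. Thus $T_a(p)=p_a$ for $a\ge1$, and $T_0(p)=p_g$.

The nodes that are not arithmetic means can be described by one list of pairs $(a(i),b(i))$, $3\le i\le r$, through
\[
\frac1{T_a(h)}=\frac14\sum_{i:\,a(i)=a}\frac1{h_{b(i)}}.
\]
At most eight pairs are needed for each node. Let $e_0,\dots,e_g$ be the standard basis of $\R^{g+1}$. For each arithmetic mean node $a$ with inputs $b,c$, take the vector $\frac12(e_b+e_c)$. Let $U$ be the span of these vectors, and let $L_1:U\to\R^{g+1}$ send each of them to its $e_a$.

The state of our system is $z=(z_1,\dots,z_r)\in U\times(\R^{g+1})^{r-1}$. Put
\[
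\xi=z_1+z_2,\qquad Lz=L_1z_1+\frac12\sum_{i\ge3}\langle z_i,e_{b(i)}\rangle e_{a(i)},\qquad N_H[z]=2H[z_1]+\sum_{i\ge3}H[z_i].
\]
Neither $L$ nor $N_H$ involves $z_2$. Minimizing separately for each node gives
\begin{equation}\label{push}
\min\big\{N_{\diag h}[z]:Lz=y\big\}=\sum_aT_a(h)y_a^2,\qquad y\in\R^{g+1}.
\end{equation}

We claim that the inequality
\begin{equation}\label{two}
H[Lz]\le N_H[z]\qquad\forall z
\end{equation}
has a nonzero solution $H\ge0$ if and only if $p_g\ge1$. If $p_g\ge1$, then $H=\diag p$ is a solution, by \eqref{push}. If $p_g<1$, define $h_0=1$ and $h_a=\theta^{-1}T_a(h)$ recursively for $a\ge1$. For $\theta<1$ close to $1$, continuity gives $T_0(h)\le\theta$, so $T(h)\le\theta h$. By \eqref{push} and \eqref{two}, $H\le t\diag h$ then implies $H\le\theta t\diag h$. Iterating gives $H=0$, and the claim follows.

Now take two regimes that switch at rate $1$ in both directions. In regime $1$, use the coordinates $(\xi,z_1,z_3,\dots,z_r)$, and let $\dot z=F_1z+B(1)u$ be
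\[
\dot\xi=Lz+z_1,\qquad\dot z_i=u_i\quad(i\ne2).
\]
In regime $2$, let $B(2)=0$, and let $\dot z=F_2z$ be
\[
\dot z_1=-\tfrac12z_1,\qquad\dot z_2=-z_1-\tfrac12z_2+z_3,\qquad\dot z_i=z_{i+1}-z_{i-1}\quad(3\le i\le r),
\]
with $z_{r+1}=0$. Along this flow, for every symmetric $H$,
\begin{equation}\label{lossless}
\frac d{dt}\sum_iH[z_i]=-H[\xi].
\end{equation}
The matrix $F_2$ is Hurwitz. Indeed, $z_1$ decays by itself. On the invariant subspace $z_1=0$, identity \eqref{lossless} with $H=I$ shows that the norm is nonincreasing. It is constant only if $z_2\equiv0$, which forces $z_3\equiv\dots\equiv z_r\equiv0$. LaSalle's principle applies.

Let $(H_1,H_2)$ be an obstruction. From $H_1B(1)=0$ we get $H_1[z]=H[\xi]$ for some $H\ge0$. By \eqref{lossless} and the stability of $F_2$, the greatest solution of \eqref{gate} in regime $2$ is
\[
\overline H_2[z]=\sum_iH[z_i]=H[\xi]-2\langle H\xi,z_1\rangle+N_H[z].
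\]
Hence $H\ne0$, and $(H_1,\overline H_2)$ is also an obstruction. For such a pair, \eqref{gate} in regime $1$ reads
\[
H[\xi]+2\langle H\xi,Lz\rangle+N_H[z]\ge0.
\]
Minimizing over $\xi$ shows that this is equivalent to \eqref{two}. Conversely, a nonzero solution $H\ge0$ of \eqref{two} gives the obstruction $(H_1,\overline H_2)$. So the two-regime system is stabilizable if and only if $p_g<1$.

All three systems are rational and are built in polynomial time. This completes the proof.
\end{proof}

\begin{remark}\label{mf}
Theorem \ref{class} holds unchanged for the mean-field system \eqref{state}, where noise-free also means $\bar C=\bar D=0$. Indeed, by \cite[Proposition 2.2]{MWWY}, a pair $(\Theta_1,\Theta_2)$ is a stabilizer exactly when two Lyapunov inequalities have solutions $P_1,P_2>0$. The first is the inequality for $[A,B,C,D]$. The second is the one for $[A+\bar A,B+\bar B,0,0]$, plus a nonnegative term that involves only $P_1$ and is absorbed by scaling $P_2$. Stabilizability is therefore equivalent to that of these two systems.
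\end{remark}

\subsection{The size of stabilizers}

The next result needs no complexity assumption.

\begin{theorem}\label{size}
For every $m_0\ge5$ there is a stabilizable noise-free system with $n=2$, $m=1$ and an irreducible chain on $m_0$ regimes, whose coefficients and rates belong to a finite rational list independent of $m_0$, such that:

{\rm(i)} every admissible control for the initial pair $(0,e_1)$ satisfies $\E\int_0^\infty|X|^2dt\ge2^{2^{m_0-2}}$;

{\rm(ii)} every stabilizer has an entry of modulus at least $2^{2^{m_0-4}}$.
\end{theorem}

\begin{proof}
Let $k=m_0-2$ and $\rho=0$. Regime $1$ is $\gT(x_1\to x_2)$ and jumps to regime $0$. For $1\le j\le k$, the regime $(j):=j+1$ is $\gR(y_1,y_2)$, where $(y_1,y_2)=(x_1,x_2)$ if $k-j$ is even and $(y_1,y_2)=(x_2,x_1)$ otherwise. It jumps to regime $0$ in the first case and to regime $1$ in the second. If $j\ge2$, it also jumps to $(j-1)$. All these rates equal $1$. Close the network with $\mu=2$.

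By \eqref{root}, the nominal forms of $(1),\dots,(k)$ vanish. Hence the system is stabilizable, by Lemma \ref{net}(ii).

(i) Take $Q=I$, $S=0$, $R=0$, and let $\tau=2^{2^k}$. Put
\[
P_0=\tau x_1^2,\qquad P_1=\tau x_2^2,\qquad P_{(j)}=\tau^{1-2^{-j}}y_1^2.
\]
In regime $(j)$ we have $K\ge\tau^{1-2^{1-j}}y_2^2+\tau y_1^2$; for $j=1$ the first term is supplied by $Q$. So \eqref{gate} holds there, by \eqref{root}. It holds in regime $1$ by \eqref{transfer}, and in regime $0$ because $2\tau^{1-2^{-k}}=\tau$. Now apply \eqref{square}.

(ii) Let $\Theta$ be a stabilizer. In regime $(1)$, the matrix $F+B\Theta$ defines the flow
\[
\dot y_1=y_2,\qquad\dot y_2=-ay_1-cy_2,
\]
and $2-c$ is an entry of $\Theta$. Starting in this regime, $\E[|X(t)|^2;\text{ no jump before }t]=|e^{t(F+B\Theta)}x|^2$. Hence this flow is stable, and $a,c>0$. The form
\[
H_{(1)}=\frac{ay_1^2+(cy_1+y_2)^2}{2ac}\ge\frac{y_1^2}{2c}
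\]
has derivative $-y_1^2$ along the flow. Put $H_0=x_1^2$, $H_1=x_2^2$, and $H_{(j)}=(2c)^{-2^{1-j}}y_1^2$ for $j\ge2$. By \eqref{root} and \eqref{transfer}, $\cL_\iota^\Theta(H)\ge0$ for every $\iota\ne0$.

If $2c\le2^{2^{k-1}}$, the same inequality holds in regime $0$, which contradicts Proposition \ref{obs}(i). So with $z=2^{2^{m_0-4}}\ge4$ we have $c-2>\frac12z^2-2\ge z$.
\end{proof}

\begin{remark}
No algorithm can therefore print a stabilizer in binary in polynomial time, even on inputs known to be stabilizable. The doubly exponential order is the right one. For fixed $n,m$ and data from a fixed finite list, Proposition \ref{obs}(i) gives $O(m_0)$ polynomial inequalities of bounded degree in the $O(m_0)$ entries of $(\Pi,\Theta)$. Their coefficients have $O(\log m_0)$ bits. By \cite{BR}, a nonempty set of this kind meets the ball of radius $2^{2^{O(m_0)}}$ about the origin.
\end{remark}

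\section{Finiteness}

One might hope that the difficulty disappears once a stabilizer is known. The following theorem shows that it does not.

\begin{theorem}\label{fin}
Consider noise-free problems with $n=3$, $m=1$, $S=0$ and $R=0$ that satisfy {\rm(A1)} and {\rm(A2)$'$}.

{\rm(i)} Among those with $Q\ge0$, it is PosSLP-hard to distinguish $V(\iota,e_1)=0$ from $V(\iota,e_1)\ge\frac12$ for a given regime $\iota$. In particular, it is PosSLP-hard to approximate the value with additive error $\frac15$, or within any multiplicative factor.

{\rm(ii)} If $Q$ is allowed to be indefinite, deciding finiteness is PosSLP-hard. One regime with a negative weight suffices.
\end{theorem}

\begin{proof}
(i) Take the network of Steps 1--4 in the proof of Theorem \ref{gap}, with $\rho=0$. Complete it as an open network. By Lemma \ref{net}(i), (A2)$'$ holds and $V(g,e_1)=h_k$. The claim follows from \eqref{dich}.

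(ii) Add a regime $g+1$ of type $\gS(e_1)$ that jumps to $g$ at rate $1$, and set $Q(g+1)=-\frac14x_1^2$. The chain remains triangular, so (A2)$'$ still holds. The new condition in \eqref{LMI} is
\begin{equation}\label{top}
P_{g+1}e_1=0,\qquad P_{g+1}\le P_g-\tfrac14x_1^2.
\end{equation}
If $v>0$, the nominal forms together with $P_{g+1}=0$ solve \eqref{LMI}. If $v<0$, any solution would satisfy $P_g\le G_g=0$. Evaluating \eqref{top} at $e_1$ would then give $0\le-\frac14$. By Proposition \ref{lmi}, the problem is finite if and only if $v>0$.
\end{proof}

\section{Solvability}

Under (A2), \cite[Theorem 4.1]{MWWY} characterizes open-loop and closed-loop solvability of the homogeneous problem by the existence of a stabilizing solution to a system of generalized Riccati equations. This condition is hard to test even when stability and finiteness are both evident.

\begin{theorem}\label{sol}
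Consider noise-free problems with $n=3$ and $m=4$ that satisfy {\rm(A1)} and {\rm(A2)$'$}, and have $f_\iota\ge0$ for all $\iota$. It is PosSLP-hard to distinguish those that are closed-loop solvable from those that are not open-loop solvable.
\end{theorem}

\begin{proof}
Take the system of Theorem \ref{gap}. Add a regime $*$ with $A(*)=0$ and $B(*)=0$, which jumps to regime $0$ at rate $1$ and is never re-entered. Add a control $w\in\R^3$, and consider
\[
\dot X=A(\alpha)X+B(\alpha)u+w,\qquad J=\E\int_0^\infty\mathbf 1_{\{\alpha(t)\ne*\}}|w(t)|^2dt.
\]
Choose an integer $c$ with $A(\iota)+A(\iota)^\top<2cI$ for all $\iota$. In terms of the control $(u,w+cX)$, the problem satisfies (A2)$'$ and has a nonnegative running cost. This substitution changes neither admissibility nor solvability, so we argue with $(u,w)$.

Let $v<0$. Use $w=0$, and let $u$ be given by a stabilizer of the original system. This feedback is stabilizing and has zero cost. Hence the problem is closed-loop solvable.

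Let $v>0$. In regime $*$, inequality \eqref{LMI} is
\[
2\langle P_*x,w\rangle+P_0[x]-P_*[x]\ge0\qquad\forall x,w.
\]
It forces $P_*=0$. By Proposition \ref{lmi}, $V(*,e_1)=0$.

Now take $G$ as in \eqref{grow}. Set $P_*=0$, and $P_\iota=\varepsilon G_\iota$ for $\iota\ne*$. For $\iota\ne*$ and small $\varepsilon>0$, the left side of \eqref{LMI} is at least
\[
\tfrac\varepsilon2G_\iota[x]+2\varepsilon\langle G_\iota x,w\rangle+|w|^2\ge\tfrac\varepsilon2G_\iota[x]-\varepsilon^2|G_\iota x|^2\ge0.
\]
In regime $*$ it equals $\varepsilon x_1^2$. Let $\tau$ be the first jump time. By \eqref{square}, every admissible control for $(*,e_1)$ satisfies
\[
J\ge\varepsilon\,\E\int_0^\tau\langle X(t),e_1\rangle^2dt>0,
\]
because $X$ is continuous, $X(0)=e_1$ and $\tau>0$. So the value $0$ is not attained, and the problem is not open-loop solvable.
\end{proof}

\section{Concluding Remarks}

We have shown that stabilizability, finiteness and solvability of infinite horizon LQ problems with switching are PosSLP-hard in fixed low dimension. The same holds for coarse approximation of the best growth exponent and of the value. By \cite{ABKM}, a polynomial-time algorithm for any of these tasks would show that unit-cost exact arithmetic adds no power to polynomial time for decision problems. We do not claim NP-hardness. Only the lower bound of Theorem \ref{size} rules out polynomial-time algorithms unconditionally, and it concerns writing down a stabilizer.

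Our examples rely on exact data and on very large gains. They do not conflict with the efficiency of LMI methods on well-conditioned instances.

Two questions remain open. Propositions \ref{obs} and \ref{lmi} reduce stabilizability and finiteness to semidefinite feasibility, but we do not know whether they belong to $\mathrm P^{\mathrm{PosSLP}}$. We also do not know whether the fixed gap of Theorem \ref{gap} can be achieved with $n=2$.

\end{document}
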